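# Lazy stochastic PCA competes with ridge regression on every dataset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic principal component analysis (SPCA) is often used to compress a dataset before a predictive model is fitted, but its standard guarantees concern reconstruction. We study prediction by least squares on SPCA features found in one pass with no oversampling. At its best dimension, this method has at most twice the risk of optimally tuned ridge regression, plus the variance of four features. The bound holds for every design matrix, mean response and noise covariance. No unsupervised reduction, including exact PCA, achieves a factor below 2. Tuned SPCA is also never worse than tuned random projection, up to the variance of six features. Both competitors can be worse than SPCA by a factor proportional to the sample size. We also prove constant-factor comparisons for prediction on new samples. The main tool locates the expected projector of a Gaussian sketch to within $17/8$ degrees of freedom, for every spectrum.

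## I. Stochastic Dimensionality Reduction for Prediction

A dimensionality reduction is usually judged by the model trained on its output. Wojnowicz, Nguyen, Li and Zhao [1] found that SPCA and their lazy variant predicted better than random projection across a range of dimensions. Their theory shows that the two variants find the same subspace, but leaves open why that subspace predicts well. Small reconstruction error does not settle this, since the response may depend on directions of low variance. We answer the question for least squares.

Fix a dataset $X\in\mathbb R^{m\times n}$ of rank $\rho$. The response is $y=\mu+\xi$, where $\mu\in\mathbb R^m$ is arbitrary and $\xi$ has mean zero and covariance $N\preceq\sigma^2I$. This allows nonlinear means, correlated noise and binary labels. The *risk* of a fit $\hat y\in\operatorname{im}(X)$ is

$$\mathcal R=\mathbb E\|\hat y-\mu\|^2-\operatorname{dist}(\mu,\operatorname{im}(X))^2 .$$

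The expectation includes any randomness in the method. On this scale, each fitted feature adds variance at most $\sigma^2$. All our fits depend only on the projection of $y$ onto $\operatorname{im}(X)$, so we work in that space, in the basis of left singular vectors.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $A,\ K$ | $X^TX$ and $XX^T$ |
| $a_1\ge\dots\ge a_\rho$ | Positive eigenvalues of $A$, with $a_i=0$ for $i>\rho$ |
| $v_i$ | Right singular vectors of $X$ |
| $\Omega_k$ | First $k$ columns of an independent standard Gaussian matrix with $n$ rows |
| $\Theta_s(\lambda)$ | $\operatorname{diag}\big(a_i^s/(a_i^s+\lambda^s)\big)_{i\le\rho}$ |
| $d_s(\lambda)$ | $\operatorname{tr}\Theta_s(\lambda)$ |
| $P_k^{(s)},\ \mathcal R_s(k)$ | Projector onto $k$ features of order $s$, and the risk of $P_k^{(s)}y$ |

### A. Ridge regression and exact PCA

Ridge regression with penalty $\lambda>0$ returns $Hy$, where $H=\Theta_1(\lambda)$. Its risk is

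$$\mathcal R_{\rm ridge}(\lambda)=\|(I-H)\mu\|^2+\operatorname{tr}(H^2N).\tag{1}$$

The closest earlier result is due to Dhillon, Foster, Kakade and Ungar [2]. Least squares on the *exact* principal components with $a_i\ge\lambda$ has risk at most $4\mathcal R_{\rm ridge}(\lambda)$. Wu et al. [3] proved an instance-by-instance comparison of gradient descent with ridge regression, for random designs with bounded signal-to-noise ratio.

Sketched ridge regression can approach (1) by keeping the penalty and using a sketch of size at least about $d_1(\lambda)$ [4], [5]. Sketch size is also known to act as a regularizer, at the level of rates over smoothness classes [6].

### B. Random projection (RP)

RP uses the features $X\Omega_k$. Least squares on them is analyzed in [7]–[9]. In our basis, these features are the columns of

$$\operatorname{diag}(a_i^{s/2})\,G\tag{2}$$

with $s=1$, where $G$ is a $\rho\times k$ standard Gaussian matrix. For any $s>0$ and $0\le k\le\rho$, we call (2) the reduction of *order* $s$.

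### C. Stochastic principal component analysis (SPCA)

SPCA is built on the randomized range finder, whose reconstruction error is well understood [10], [11]. Without oversampling, as in the experiments of [1], SPCA and Lazy SPCA both return a basis of $\operatorname{im}(A\Omega_k)$. Their features therefore span $\operatorname{im}(XA\Omega_k)$, so they have order $s=3$. Each further power iteration raises the order by 2.

The analyses of regression after randomized PCA in [12], [13] show that it approximates regression after exact PCA. The sketch size or iteration count they need depends on a spectral gap at the cutoff.

### D. Regression on Lazy SPCA features

We compare risks directly, without approximating any singular vector. Propositions 2 and 3 show that, for all $X$, $\mu$ and $N$,

$$\min_k\mathcal R_3(k)\le 2\inf_{\lambda>0}\mathcal R_{\rm ridge}(\lambda)+\tfrac{25}{8}\sigma^2,\tag{3}$$

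$$\min_k\mathcal R_3(k)\le \min_k\mathcal R_1(k)+\tfrac{21}{4}\sigma^2.\tag{4}$$

The factor 2 is optimal among all unsupervised reductions (Example 1). Neither inequality can be reversed with a constant factor, and no data-oblivious reduction satisfies an inequality like (3) (Example 2).

With white noise, the minimizing dimension in (3) is at most $2\mathcal R_{\rm ridge}(\lambda)/\sigma^2+4$ for every $\lambda$. This can be far below $d_1(\lambda)$. Proposition 4 treats new samples, and Proposition 5 selects the dimension from the data.

## II. THEORY

### A. Overview

The argument has four steps.

1. The risk of a least squares fit is affine in its projector, so only $\mathbb EP_k^{(s)}$ matters.
2. This expectation lies between two filters $\Theta_s(\lambda)$ whose traces are $k\pm17/8$.
3. A filter of lower order is an exact average of filters of higher order. By randomizing its dimension, SPCA can therefore imitate order 1, which is RP. It can also imitate order 2, which is within a factor 2 of ridge regression.
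4. For new samples, we show that the fitted coefficients leak little into directions that the training set barely sees.

### B. The expected projector

Dereziński, Liang, Liao and Mahoney [14] approximated the expected projector of a sub-Gaussian sketch by a ridge filter, when the stable rank exceeds a multiple of $k$. See also [15]. We cannot assume this, since cubing the eigenvalues may leave a stable rank near 1. For Gaussian sketches we remove all conditions on the spectrum.

Let $W=\operatorname{diag}(w_1,\dots,w_\rho)\succ0$, and let $P$ project onto $\operatorname{im}(W^{1/2}G)$. Put

$$R=I-P,\qquad T=\operatorname{tr}(WR),\qquad t_k=\mathbb ET,\qquad d(\gamma)=\sum_i\frac{w_i}{w_i+\gamma}.$$

Changing the sign of a row of $G$ shows that $\mathbb EP$ is diagonal.

Write $g_i^T$ for the rows of $G$. Set $z_i=\sqrt{w_i}\,g_i$, $S=\sum_i z_iz_i^T$ and $S_i=S-z_iz_i^T$. For $1\le k<\rho$, the Sherman–Morrison formula gives

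$$R_{ii}=\frac1{1+z_i^TS_i^{-1}z_i},\qquad S^{-1}z_i=R_{ii}S_i^{-1}z_i.\tag{5}$$

#### 1) The residual trace

**Lemma 1.** *If $2\le k<\rho$, then $d\big(t_k/(k-1)\big)\ge k-9/8$.*

*Proof.* We differentiate along symmetries of the distribution, as in the Schwinger–Dyson method of random matrix theory.

For indices $i,l$, let $B=w_ie_ie_l^T-w_le_le_i^T$. The matrix $W^{-1/2}BW^{1/2}$ is skew-symmetric. Hence $e^{tB}W^{1/2}G$ has the same law for every $t$. At $t=0$, the projector onto its image has derivative

$$\partial_{il}P=RBP+PB^TR.$$

The Grassmannian is compact, so $\mathbb E\,\partial_{il}[\varphi(T)P_{il}]=0$ for every smooth $\varphi$ on $(0,\infty)$. Direct multiplication gives

$$\partial_{il}P_{il}=w_i(R_{ii}P_{ll}+P_{il}R_{il})-w_l(R_{il}P_{il}+P_{ii}R_{ll}),$$

$$\partial_{il}T=-2w_i(PWR)_{li}+2w_l(PWR)_{il}.$$

Let $M=RWR$, so that $\operatorname{tr}M=T$ and $PWR=WR-M$. Sum over $l$, using $PR=0$ and $\operatorname{tr}P=k$:

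$$\sum_l\partial_{il}P_{il}=(k-1)w_iR_{ii}-TP_{ii}+M_{ii},$$

$$\sum_lP_{il}\,\partial_{il}T=2(PWRWP)_{ii}-2w_i(PWR)_{ii}=2(M^2)_{ii}-2w_iM_{ii}.$$

Put $c_i=(k-1)w_i$ and choose $\varphi(T)=T/(T+c_i)$. Since $c_iR_{ii}-TP_{ii}=c_i-(T+c_i)P_{ii}$, we obtain

$$\mathbb E[TP_{ii}]=\mathbb E\frac{Tc_i}{T+c_i}+\mathbb E\Big[\varphi M_{ii}+2\varphi'\big((M^2)_{ii}-w_iM_{ii}\big)\Big].$$

We have $M^2\preceq TM$ and $T\varphi'=\varphi(1-\varphi)\ge0$. The last bracket is therefore at most $(3\varphi-2\varphi^2)M_{ii}\le\frac98M_{ii}$. Apply Jensen's inequality to the first term and sum over $i$:

$$k\,t_k\le t_k\sum_i\frac{c_i}{t_k+c_i}+\tfrac98t_k.$$

Divide by $t_k>0$. ∎

#### 2) Theoretical results

**Proposition 1** (Expected projector). *Let $\gamma>0$ and $0\le k\le\rho$.*

*(a) If $k\ge d(\gamma)+17/8$, or if $k=\rho$, then $\mathbb EP\succeq W(W+\gamma I)^{-1}$.*

*(b) If $k\le d(\gamma)-17/8$, then $\mathbb EP\preceq W(W+\gamma I)^{-1}$.*

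*Proof.* (a) The case $k=\rho$ is trivial, so assume $3\le k<\rho$. By (5), $R_{ii}=Z/(Z+w_i)$, where $Z=1/(g_i^TS_i^{-1}g_i)$. The matrix $S_i$ is independent of $g_i$, its law is rotation invariant, and $S_i\preceq S$. Thus

$$\mathbb EZ=\mathbb E\|g_i\|^{-2}\;\mathbb E\frac1{(S_i^{-1})_{kk}}\le\frac1{k-2}\,\mathbb E\frac1{(S^{-1})_{kk}}=\frac{t_{k-1}}{k-2}.$$

The last step holds because $1/(S^{-1})_{kk}$ is the squared distance from the last column of $W^{1/2}G$ to the span of the others.

Lemma 1 gives $d\big(t_{k-1}/(k-2)\big)\ge k-17/8\ge d(\gamma)$. Since $d$ is strictly decreasing, $\mathbb EZ\le\gamma$. Jensen's inequality now gives $\mathbb ER_{ii}\le\gamma/(\gamma+w_i)$.

(b) The image of $R$ is $W^{-1/2}(\operatorname{im}G)^\perp$. It has the law of $\operatorname{im}(W^{-1/2}G')$, where $G'$ is Gaussian with $\rho-k$ columns. Replacing $(W,\gamma)$ by $(W^{-1},1/\gamma)$ replaces $d(\gamma)$ by $\rho-d(\gamma)$. So (a) gives $\mathbb ER\succeq\gamma(W+\gamma I)^{-1}$. ∎

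This also bounds the approximation error of the features under any smooth loss. For the logistic loss, one may take $\kappa=1/4$ below.

**Corollary 1.** *Let $\mathcal L:\mathbb R^m\to[0,\infty)$ have a $\kappa$-Lipschitz gradient. If $d_s(\lambda)+17/8\le k\le\rho$, then for every $f\in\operatorname{im}(X)$,*

$$\mathbb E\inf_{\operatorname{im}P_k^{(s)}}\mathcal L\le\mathcal L(f)+\frac\kappa2\sum_i(\lambda/a_i)^sf_i^2.$$

*Proof.* Write $P=P_k^{(s)}$. The vector $P(\mathbb EP)^{-1}f$ has mean $f$ and total variance $f^T((\mathbb EP)^{-1}-I)f$. By Proposition 1(a), this variance is at most $\sum_i(\lambda/a_i)^sf_i^2$. Take expectations in the quadratic upper bound for $\mathcal L$ at $f$. ∎

### C. Prediction on the given samples

#### 1) Randomizing the dimension

**Lemma 2.** *Let $0<r\le s$ and $\lambda>0$. There is a random dimension $k$, independent of the sketch and the response, such that*

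$$\mathbb EP_k^{(s)}\succeq\Theta_r(\lambda),\qquad \mathbb Ek\le d_r(\lambda)+25/8.$$

*Proof.* Put $\alpha=r/s$. There is a positive random variable $\Lambda$ with

$$\mathbb E\frac z{z+\Lambda}=\frac{z^\alpha}{1+z^\alpha}\qquad(z>0).\tag{6}$$

If $\alpha=1$, take $\Lambda=1$. Otherwise take Lamperti's law [16], with density

$$p(t)=\frac{\sin\pi\alpha}{\pi}\,\frac{t^{\alpha-1}}{t^{2\alpha}+2t^\alpha\cos\pi\alpha+1}.$$

To check (6), consider $F(z)=z^{\alpha-1}/(1+z^\alpha)$. It is holomorphic off $(-\infty,0]$, is $O(|z|^{\alpha-1})$ at zero, and is $O(1/|z|)$ at infinity. Cauchy's formula around the cut gives $F(z)=\int_0^\infty p(t)\,dt/(z+t)$. Since $zF(z)\to1$ as $z\to\infty$, the total mass of $p$ is 1.

Now let $w_i=a_i^s$, $\gamma=\lambda^s\Lambda$ and $k=\min\{\rho,\lceil d(\gamma)+17/8\rceil\}$. By (6) with $z=(a_i/\lambda)^s$, the mean of $W(W+\gamma I)^{-1}$ is $\Theta_r(\lambda)$. Proposition 1(a), applied conditionally on $\Lambda$, gives the first claim. The second follows from $k\le d(\gamma)+25/8$. ∎

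Define the affine function

$$\Phi(\Theta)=\mu^T(I-\Theta)\mu+\operatorname{tr}(\Theta N).$$

Since projectors are idempotent, $\mathcal R_s(k)=\Phi(\mathbb EP_k^{(s)})$. Moreover,

$$\Theta'\succeq\Theta\quad\Longrightarrow\quad\Phi(\Theta')\le\Phi(\Theta)+\sigma^2\operatorname{tr}(\Theta'-\Theta).\tag{7}$$

The best fixed dimension is at least as good as a random one. Lemma 2 and (7) therefore give

$$\min_k\mathcal R_s(k)\le\Phi(\Theta_r(\lambda))+\tfrac{25}8\sigma^2\qquad(0<r\le s).\tag{8}$$

#### 2) Comparison with ridge regression

**Proposition 2** (SPCA and ridge). *For every $s\ge2$ and $\lambda>0$,*

$$\min_k\mathcal R_s(k)\le2\,\mathcal R_{\rm ridge}(\lambda)+\tfrac{25}8\sigma^2.$$

*Proof.* The inequality $(a+\lambda)^2\le2(a^2+\lambda^2)$ gives both $\Theta_2(\lambda)\preceq2H^2$ and $I-\Theta_2(\lambda)\preceq2(I-H)^2$. By (1), $\Phi(\Theta_2(\lambda))\le2\mathcal R_{\rm ridge}(\lambda)$. Apply (8) with $r=2$. ∎

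#### 3) Comparison with random projection

**Proposition 3** (Monotonicity in the order). *For $0<r\le s$,*

$$\min_k\mathcal R_s(k)\le\min_k\mathcal R_r(k)+\tfrac{21}4\sigma^2.$$

*Proof.* Fix $k$. If $k+17/8\ge\rho$, then (7) gives $\mathcal R_s(\rho)=\Phi(I)\le\mathcal R_r(k)+\frac{17}8\sigma^2$.

Otherwise choose $\lambda$ with $d_r(\lambda)=k+17/8$. Proposition 1(b) and (7) give $\Phi(\Theta_r(\lambda))\le\mathcal R_r(k)+\frac{17}8\sigma^2$. Apply (8). ∎

This proves (3) and (4). At one fixed dimension, a response along a weak direction can favor RP. Proposition 3 shows that tuning the dimension removes this advantage, up to the variance of six features.

### D. Prediction on new samples

Now let the rows $x_1,\dots,x_m$ be independent copies of a vector $x$ with $\Sigma=\mathbb Exx^T\succ0$. Write $\|v\|_\Sigma^2=v^T\Sigma v$, and assume

$$\mathbb E\langle x,v\rangle^4\le h\|v\|_\Sigma^4\qquad\text{for all }v.$$

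Let $y=X\beta+\xi$, with $\mathbb E[\xi\mid X]=0$ and $\operatorname{Cov}(\xi\mid X)=\sigma^2I$. The excess error of an estimator $\tilde\beta$ on a new sample is $\|\tilde\beta-\beta\|_\Sigma^2$.

The SPCA estimator is $\hat\beta_k=X^+P_k^{(3)}y$, and the ridge estimator is $\hat\beta^\lambda=X^+Hy$. Put

$$\mu=X\beta,\qquad b=\lambda(A+\lambda I)^{-1}\beta,\qquad D(\lambda)=\operatorname{tr}\big[m\Sigma(m\Sigma+\lambda I)^{-1}\big].$$

Thus $b=\beta-X^+H\mu$ is the ridge bias, and $Xb=(I-H)\mu$.

In this subsection, the constants $c_0,c,C>0$ depend only on $h$, and $m\ge C$. The values of $c$ and $C$ may change between lines. *High probability* means at least $1-e^{-cm}$. There is no restriction on $n$ or on the spectrum of $\Sigma$. The standard concentration inequalities used below can be found in [17].

#### 1) The training set

We first record two facts. Adding a row increases $d_1(\lambda)$ by an amount in $[0,1]$, by interlacing. Concavity and McDiarmid's inequality therefore give

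$$\mathbb Ed_1(\lambda)\le D(\lambda),\qquad \Pr\big(|d_1(\lambda)-\mathbb Ed_1(\lambda)|>tm\big)\le2e^{-2t^2m}.\tag{9}$$

Next, let $\zeta=x^TQx$ for a fixed $Q\succeq0$, and let $\bar\zeta=\mathbb E\zeta$. Minkowski's inequality gives $\mathbb E\zeta^2\le h\bar\zeta^2$. By Cauchy–Schwarz,

$$\mathbb E\frac\zeta{1+\zeta}\ge\frac{\bar\zeta^2}{\mathbb E[\zeta(1+\zeta)]}\ge\frac{\bar\zeta}{1+h\bar\zeta}.\tag{10}$$

**Lemma 3.** *There are $\delta,\theta\in(0,1)$ and $L$, depending only on $h$, with the following properties.*

*(a) If $\lambda\ge0$ and $D(\lambda)\le\delta m$, then $m\Sigma\preceq L(A+\lambda I)$ with high probability.*

*(b) For $j=\lceil\theta m\rceil$, with high probability,*

$$m\Sigma\preceq L(A+a_jI).\tag{11}$$

*Proof.* (a) We use the small-ball method [18]. Set $\delta=(72h)^{-2}$ and $\psi(t)=\min\{|t|,1\}$. Let

$$\mathcal T=\{v:\|v\|_\Sigma=1,\ \lambda\|v\|^2\le m\}.$$

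On $\mathcal T$, the Paley–Zygmund inequality gives $\mathbb E\psi(\langle x,v\rangle)\ge1/(6h)$. Also $v^T(\Sigma+\lambda I/m)v\le2$ there. So, for independent signs $\varepsilon_i$,

$$\mathbb E\sup_{v\in\mathcal T}\frac1m\sum_i\varepsilon_i\langle x_i,v\rangle\le\sqrt{2D(\lambda)/m}\le\sqrt{2\delta}.$$

Symmetrization, contraction and McDiarmid's inequality show that, with high probability,

$$\inf_{v\in\mathcal T}\frac1m\sum_i\psi(\langle x_i,v\rangle)\ge\frac1{6h}-2\sqrt{2\delta}-\frac1{24h}\ge\frac1{12h}.$$

Hence $\|Xv\|^2\ge m/(12h)^2$ on $\mathcal T$. Every other $v$ with $\|v\|_\Sigma=1$ has $\lambda\|v\|^2>m$. This proves (a).

(b) If $n\le\delta m$, apply (a) with $\lambda=0$. Otherwise choose $\lambda$ with $D(\lambda)=\delta m$.

Put $A'=A-x_1x_1^T$ and $\zeta=x_1^T(A'+\lambda I)^{-1}x_1$. Then $\mathbb Ed_1(\lambda)=m\,\mathbb E[\zeta/(1+\zeta)]$. Let $\Gamma=m\Sigma$, and let $\bar\zeta=\operatorname{tr}[\Sigma(A'+\lambda I)^{-1}]$ be the mean of $\zeta$ given $A'$. Cauchy–Schwarz for the trace gives

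$$D(\lambda)^2\le m\bar\zeta\cdot\operatorname{tr}\big[(A'+\lambda I)\Gamma(\Gamma+\lambda I)^{-2}\big].$$

The last trace has mean at most $D(\lambda)$, so $\mathbb E[1/\bar\zeta]\le1/\delta$. By (10) and Jensen's inequality, $\mathbb Ed_1(\lambda)\ge3\theta m$, where $3\theta=1/(h+1/\delta)$. By (9), with high probability,

$$2\theta m\le d_1(\lambda)\le(j-1)+ma_j/\lambda.$$

Thus $a_j\ge\theta\lambda$. Apply (a) and enlarge $L$. ∎

#### 2) Leakage into weak directions

**Lemma 4.** *Fix $X$ satisfying (11), and suppose $k_0=\lceil d_3(\lambda)\rceil+3\le j/8$. Let $k=\min\{\rho,k_0\}$. Then $\lambda\ge a_j$, and there is a high-probability event $\mathcal F$ for the sketch such that*

$$\mathbb E\big[\|\hat\beta_k-\beta\|_\Sigma^2\mathbf 1_{\mathcal F}\big]\le C\Big(\mathbb E\|\hat\beta^\lambda-\beta\|_\Sigma^2+\frac{\|Xb\|^2+\sigma^2}m\Big).$$

*Both expectations are conditional on $X$.*

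*Proof.* Write $a=a_j$, $w_i=a_i^3$, $\gamma=\lambda^3$ and $P=P_k^{(3)}$. If $\lambda<a$, then $d_3(\lambda)\ge j/2$, a contradiction.

By (11), every $f\in\operatorname{im}(X)$ satisfies

$$\|X^+f\|_\Sigma^2\le\frac Lm\big(2\|f\|^2+\tau(f)\big),\qquad \tau(f)=\sum_{j<i\le\rho}\frac a{a_i}f_i^2.\tag{12}$$

Also, $(1+t)^3\le4(1+t^3)$ for $t\ge0$, which gives

$$\Theta_3(\lambda)\preceq4H^2,\qquad I-\Theta_3(\lambda)\preceq4(I-H)^2.\tag{13}$$

The event $\mathcal F$ will not depend on the noise, so we can bound bias and variance separately.

*Bias.* The bias is $\beta-X^+P\mu=b+X^+(H-P)\mu$. Proposition 1(a) and (13) give $\mathbb E\|R\mu\|^2\le4\|Xb\|^2$, and hence $\mathbb E\|(H-P)\mu\|^2\le10\|Xb\|^2$. Moreover $\tau(H\mu)\le\|Xb\|^2$, since $aa_i\le\lambda^2$ for $i>j$.

By (12), it remains to bound $\tau(P\mu)$. It vanishes if $\rho\le j$, and then $\mathcal F$ can be the sure event. So let $\rho>j$, and let $\mathcal F$ be the event that

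$$\|G\|^2\le9m,\qquad \sum_{i\le j,\ i\ne l}g_ig_i^T\succeq\frac j{16}I\quad\text{for every }l.$$

The singular values of a $p\times k$ Gaussian matrix lie within $\sqrt k+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$. Since $k\le j/8$, the event $\mathcal F$ has high probability.

We have $P\mu=W^{1/2}Gq$, where $q=\sum_l\mu_lS^{-1}z_l$. On $\mathcal F$, it follows that $\tau(P\mu)\le9ma^3\|q\|^2$. On the same event, (5) gives

$$\|S^{-1}z_l\|^2\le R_{ll}^2\,\|S_l^{-1}\|\,z_l^TS_l^{-1}z_l\le\frac{16R_{ll}}{ja^3}.$$

Changing the sign of $g_l$ preserves $\mathcal F$ and changes the sign of only the $l$th term of $q$. Cross terms therefore vanish in expectation, and

$$\mathbb E[\tau(P\mu)\mathbf 1_{\mathcal F}]\le\frac{144m}j\sum_l\mu_l^2\,\mathbb ER_{ll}=\frac{144m}j\,\mathbb E\|R\mu\|^2\le C\|Xb\|^2.$$

*Variance.* Put $\nu_i=\|v_i\|_\Sigma^2/a_i$. The variance of SPCA is $\sigma^2\sum_i\nu_i\mathbb EP_{ii}$, and that of ridge is $\sigma^2\sum_i\nu_iH_{ii}^2$.

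Write $\mathbb EP_{ii}=w_i/(w_i+\gamma)+\epsilon_i$. By (13), the first terms contribute at most four times the ridge variance. Proposition 1(a) gives $\epsilon_i\ge0$, and $\sum_i\epsilon_i\le4$. By (11), $\nu_i\le(L/m)(1+a/a_i)$. It thus suffices to prove that $\sum_{i>j}\epsilon_ia/a_i\le C$ when $\rho>j$.

Choose $\gamma'<\gamma$ with $d(\gamma')=k+3$, and put $\eta=1/\gamma'-1/\gamma$. Proposition 1(b) gives

$$\epsilon_i\le\frac{w_i}{w_i+\gamma'}-\frac{w_i}{w_i+\gamma}=\frac{\eta w_i}{(1+w_i/\gamma)(1+w_i/\gamma')}.\tag{14}$$

The right sides sum to at most 7. At most $2(k+3)\le j/2$ of the weights exceed $\gamma'$. So at least $j/2$ weights lie in $[a^3,\gamma']$, and each contributes at least $\eta a^3/4$ to that sum. Hence $\eta a^3\le56/j$.

For $i>j$, (14) gives $\epsilon_ia/a_i\le\eta a^3$. These terms sum to at most $56m/j\le C$. ∎

#### 3) Training bias and test bias

**Lemma 5.** *Let $\mathcal E_0$ be a high-probability event for $X$ on which $\|\Sigma^{1/2}(A+\lambda I)^{-1}X^T\|^2\le1/8$. There is a high-probability event $\mathcal E_1\subseteq\mathcal E_0$ such that*

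$$\mathbb E[\|Xb\|^2\mathbf 1_{\mathcal E_1}]\le8m\,\mathbb E\|b\|_\Sigma^2.$$

*Proof.* Let $X_{-i}$ omit row $i$, and let $b_{-i}$ be its ridge bias. Let $\mathcal G_i$ be the event $\Pr(\mathcal E_0\mid X_{-i})\ge1/2$. Markov's inequality gives $\Pr(\mathcal G_i^c)\le2\Pr(\mathcal E_0^c)$. Set $\mathcal E_1=\mathcal E_0\cap\bigcap_i\mathcal G_i$.

The resolvent identity gives

$$b_{-i}=b+(A+\lambda I)^{-1}x_i\langle x_i,b_{-i}\rangle.$$

Since $x_i^T(A+\lambda I)^{-1}x_i\in[0,1]$, we have $|\langle x_i,b\rangle|\le|\langle x_i,b_{-i}\rangle|$. On $\mathcal E_0$ we also have

$$\|b_{-i}\|_\Sigma^2\le2\|b\|_\Sigma^2+\tfrac14\langle x_i,b_{-i}\rangle^2.$$

Multiply by $\mathbf 1_{\mathcal E_0}$ and average over $x_i$. On $\mathcal G_i$, this yields $\|b_{-i}\|_\Sigma^2\le8\,\mathbb E[\|b\|_\Sigma^2\mid X_{-i}]$. Therefore

$$\mathbb E[\langle x_i,b\rangle^2\mathbf 1_{\mathcal E_1}]\le\mathbb E[\|b_{-i}\|_\Sigma^2\mathbf 1_{\mathcal G_i}]\le8\,\mathbb E\|b\|_\Sigma^2.$$

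Sum over $i$. ∎

#### 4) Comparison on new samples

Say that SPCA *matches* $\tilde\beta$ *within* $C$ if

$$\mathbb E\big[\|\hat\beta_k-\beta\|_\Sigma^2\mathbf 1_{\mathcal E}\big]\le C\big(\mathbb E\|\tilde\beta-\beta\|_\Sigma^2+\sigma^2/m\big)$$

for some dimension $k$ and some high-probability event $\mathcal E$, neither of which depends on the response.

**Proposition 4** (New samples).

*(a) If $D(\lambda)\le c_0m$, then SPCA matches $\hat\beta^\lambda$ within $C$, using $k=\min\{\rho,\lceil d_3(\lambda)\rceil+3\}$.*

*(b) If $p\ge1$ and $p+3<\min\{n,c_0m\}$, then SPCA matches the RP estimator $\Omega_p(X\Omega_p)^+y$ within $C$.*

*(c) If $x\sim N(0,\Sigma)$ and $\sigma>0$, then for every $\lambda>0$, SPCA matches $\hat\beta^\lambda$ within $C(1+\|\beta\|_\Sigma^2/\sigma^2)$.*

*Proof.* Take $c_0=\min\{\delta,\theta/128\}$.

(a) By (13) and (9), $d_3(\lambda)\le4d_1(\lambda)\le8c_0m$ with high probability. With Lemma 3(b), this shows that the hypotheses of Lemma 4 hold on a high-probability event $\mathcal E_0$. On that event $m\Sigma\preceq L(A+\lambda I)$, so Lemma 5 applies once $m\ge8L$. Combine the two lemmas on $\mathcal E=\mathcal E_1\cap\mathcal F$.

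(b) Choose $\lambda$ with $D(\lambda)=p+3$, and take $k$ and $\mathcal E_0$ as in (a). Let $v_*$ attain

$$\mathcal B=\min_v\Big\{\|\beta-v\|_\Sigma^2+\frac\lambda m\|v\|^2\Big\}=\lambda\,\beta^T\Sigma(m\Sigma+\lambda I)^{-1}\beta.$$

The quadratic $J(v)=\|X(\beta-v)\|^2+\lambda\|v\|^2$ is minimized at $\beta-b$. Expanding about this point shows that, on $\mathcal E_0$,

$$\|Xb\|^2+\frac mL\|\beta-b-v_*\|_\Sigma^2\le J(v_*).$$

We have $\mathbb EJ(v_*)=m\mathcal B$ and $\|\beta-v_*\|_\Sigma^2\le\mathcal B$. On $\mathcal E_0$, the ridge variance is at most $L\sigma^2d_1(\lambda)/m$. Lemma 4 therefore bounds the SPCA error on $\mathcal E_0\cap\mathcal F$ by $C(\mathcal B+\sigma^2p/m)$.

We now bound the RP error from below. Its conditional mean lies in $\operatorname{im}(\Omega_p)$. Proposition 1(b), applied to the eigenvalues of $m\Sigma$, shows that its expected squared bias is at least $\mathcal B$.

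For its variance, whiten the $p$ features to obtain a matrix $Z$ with $\mathbb E\|Z\|_F^2=mp$. Let $F$ map $y$ to the fitted coefficients in these coordinates. The variance is $\sigma^2\mathbb E\|F\|_F^2$, and $\operatorname{tr}(ZF)=\operatorname{rank}Z$. By the moment assumption, each of the first $p$ rows of $Z$ leaves the span of its predecessors with probability at least $1/h$. Cauchy–Schwarz gives

$$(p/h)^2\le(\mathbb E\operatorname{rank}Z)^2\le mp\,\mathbb E\|F\|_F^2.$$

So the variance is at least $\sigma^2p/(h^2m)$, which proves (b).

(c) By (a), we may assume $D(\lambda)>c_0m$. Choose $\lambda_1>\lambda$ with $D(\lambda_1)=c_0m$. In an eigenbasis of $\Sigma$, the columns $x^{(i)}\sim N(0,\ell_iI_m)$ of $X$ are independent. Fix a small absolute constant $\epsilon\le c_0/2$. Call $i$ *large* if $m\ell_i>\epsilon\lambda_1$, and *small* otherwise. This split follows the analysis of benign overfitting in [19].

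*Case 1: at least $\epsilon m$ indices are large.* For a large $i$, put $Q=(K-x^{(i)}x^{(i)T}+\lambda_1I)^{-1}$. The variable $\lambda_1\operatorname{tr}Q/m$ lies in $[0,1]$. It is at least $1-d_1(\lambda_1)/m$, so its mean is at least $1/2$. Apply (10) to $x^{(i)}$ conditionally on $Q$, with $h=3$:

$$\mathbb E\,x^{(i)T}(K+\lambda_1I)^{-1}x^{(i)}\ge\epsilon/8.$$

By Cauchy–Schwarz and $\lambda<\lambda_1$, coordinate $i$ contributes

$$\sigma^2\ell_i\,\mathbb E\|(K+\lambda I)^{-1}x^{(i)}\|^2\ge\frac{\sigma^2\epsilon^2}{64m}$$

to the ridge variance. The ridge error is thus at least $\sigma^2\epsilon^3/64$. Take $k=0$, whose error is $\|\beta\|_\Sigma^2$.

*Case 2: fewer than $\epsilon m$ indices are large.* The small eigenvalues then have sum $t\ge c_0\lambda_1/2$. For a unit vector $f\in\mathbb R^m$, Bernstein's inequality gives

$$\Pr\Big(\Big|\sum_{i\text{ small}}\langle x^{(i)},f\rangle^2-t\Big|>t/4\Big)\le2e^{-c'c_0m/\epsilon},$$

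with $c'$ absolute. Take a union bound over a $1/4$-net of at most $9^m$ points. For small enough $\epsilon$, this gives $K\succeq(c_0\lambda_1/4)I$ with high probability.

Combining this with Lemma 3(a) at $\lambda_1$, we have with high probability

$$H\succeq cI,\qquad \|X^+f\|_\Sigma^2\le\frac Cm\|f\|^2\quad\text{for all }f.$$

Take $k=\rho$, so that $P=I$. The first inequality bounds the variance by $C$ times the ridge variance. The bias is $b-X^+Xb$, and its squared $\Sigma$-norm is at most $2\|b\|_\Sigma^2+C\|Xb\|^2/m$. Since $(A+\lambda I)^{-1}X^T=X^+H$, Lemma 5 applies and completes the proof. ∎

## III. ALGORITHMS

The spaces $\operatorname{im}(A\Omega_k)$ are nested, so one sketch with $l\le\rho$ columns supplies every dimension $k\le l$. In exact arithmetic, no SVD is needed.

**Algorithm 1: Regression on Lazy SPCA features**

1. Accumulate $F=\sum_tX_t^T(X_t\Omega_l)$ in one pass over row slices $X_t$, as in [1].
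2. Form the features $XF$ in a second pass.
3. For $k=0,\dots,l$, let $\hat y_k$ be the least squares fit on the first $k$ features. One unpivoted QR factorization gives all these fits.
4. Return the fit whose index $\hat k$ minimizes $\|y-\hat y_k\|^2+2\sigma^2k$.

The cost is $O(\operatorname{nnz}(X)\,l+nl+ml^2)$. Step 4 is Mallows' criterion. Oracle inequalities for it are classical [20], and we include a short proof of the one we need.

**Proposition 5.** *Let $X$ be fixed and $\xi\sim N(0,\sigma^2I)$. For $0<\epsilon\le1/3$, Algorithm 1 has risk at most*

$$(1+3\epsilon)\min_{k\le l}\mathcal R_3(k)+10\sigma^2/\epsilon.$$

*Proof.* Scale so that $\sigma=1$, and condition on the sketch. Take coordinates in an orthonormal basis of $\operatorname{im}(X)$ adapted to the nested feature spaces. Put

$$B_k=\sum_{i>k}\mu_i^2,\qquad U_k=\sum_{i\le k}(\xi_i^2-1),\qquad V_k=-2\sum_{i>k}\mu_i\xi_i,\qquad r_k=B_k+k.$$

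The loss of $\hat y_k$ is $r_k+U_k$. Up to a term independent of $k$, the criterion is $r_k-U_k-V_k$.

The process $\exp(\frac\epsilon2(U_k-\epsilon k))$ is a supermartingale. So is $\exp(\frac\epsilon2(V_k-\epsilon B_k))$, read backwards. The maximal inequality shows that $\max_k(U_k-\epsilon k)$ and $\max_k(V_k-\epsilon B_k)$ each have mean at most $2/\epsilon$. Hence, for each fixed $k\le l$,

$$(1-\epsilon)\,\mathbb Er_{\hat k}\le r_k+4/\epsilon.$$

The expected loss is at most $(1+\epsilon)\mathbb Er_{\hat k}+2/\epsilon$. Use $(1+\epsilon)/(1-\epsilon)\le1+3\epsilon\le2$, and average over the sketch. ∎

## IV. Example 1

The first example shows that the factor 2 cannot be improved.

### A. Data and Method

Let $X=I_m$ with $m\ge2$, and let $N=\sigma^2I$. An *unsupervised reduction* is any family of random projectors $P_0,\dots,P_m$, of ranks $0,\dots,m$, constructed without access to the response or its mean. Exact PCA with any rule for breaking ties is one such family.

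### B. Results

Draw $\mu$ uniformly from $\{-\sigma,\sigma\}^m$. At dimension $k$, the risk is $\mu^T(I-\mathbb EP_k)\mu+\sigma^2k$, whose mean over $\mu$ is $m\sigma^2$.

Since $0\preceq\mathbb EP_k\preceq I$, the Hanson–Wright inequality [17] and a union bound give one $\mu$ for which all $m+1$ risks are at least

$$\sigma^2\big(m-C\sqrt{m\log m}\big).$$

For this $\mu$, (1) gives $\mathcal R_{\rm ridge}(1)=m\sigma^2/2$. The ratio tends to 2. Thus one lazy pass already attains the best worst-case factor available to any unsupervised reduction followed by least squares.

## V. Example 2

The second example separates SPCA, ridge regression and oblivious reductions.

### A. Data and Method

Let $m=n\ge5$ and $N=\sigma^2I$. An *oblivious reduction* restricts the coefficients to a random $k$-dimensional subspace $\mathcal V_k$ whose law does not depend on the data. RP is an example.

Choose a unit vector $v$ with $\mathbb E\operatorname{dist}(v,\mathcal V_k)^2>0$ for every $k<m$. This excludes only finitely many proper subspaces. Put

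$$X=I+(\sqrt t-1)vv^T,\qquad \mu=\sigma t^{p/2}v,$$

where $p\in\{3/2,5/2\}$, and let $t\to\infty$.

### B. Results

Since $X\succeq I$, the oblivious reduction has squared bias at least $\sigma^2t^{p-1}\mathbb E\operatorname{dist}(v,\mathcal V_k)^2$. This diverges unless $k=m$.

Ridge regression has

$$\frac{\mathcal R_{\rm ridge}(\lambda)}{\sigma^2}=\frac{t^p\lambda^2+t^2}{(t+\lambda)^2}+\frac{m-1}{(1+\lambda)^2}.$$

For $p=3/2$, bounded risk forces $\lambda/t\to0$, and $\lambda=t^{1/8}$ attains the limit 1. For $p=5/2$, bounded risk forces $\lambda\to0$, and the best limit is $m$.

For SPCA, apply Proposition 1(a) with $w_i=a_i^3$ and $\gamma=2m$. Then $d(\gamma)<3/2$, so $k=4$ is allowed. The squared bias is at most $2m\sigma^2t^{p-3}$, which tends to zero.

**Table II. Limiting risk divided by $\sigma^2$**

| Method | $p=3/2$ | $p=5/2$ |
|---|---|---|
| Any oblivious reduction, best $k$ | $m$ | $m$ |
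| Ridge regression, best $\lambda$ | $1$ | $m$ |
| Lazy SPCA, $k=4$ | $4$ | $4$ |

## VI. Conclusion

With its dimension tuned, least squares on Lazy SPCA features is within the optimal factor 2 of ridge regression and is no worse than random projection. Both statements hold on every dataset, up to the variance of a few features. They need no spectral gap, oversampling or extra power iteration.

The sharp constants are proved for prediction on the given samples. For new samples we obtain constant factors on a high-probability event. Risk comparisons for sparse sketches, logistic regression and random forests, all used in the experiments of [1], are not proved here.
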